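\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{\bf Theorem}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}_{\alpha}}

\begin{document}
\title{A short proof of the eigenvalue enclosure for a block lower triangular preconditioner for complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Salkuyeh and Salimi Siahkalaei proposed a block lower triangular (BLT) preconditioner for linear systems with matrix $W+iT$, where $W$ is symmetric positive definite and $T$ is symmetric positive semidefinite. Under an upper bound on its parameter, they enclosed the eigenvalues of the preconditioned matrix in disks centered at $1$. We prove their theorem in a few lines, from a single inner product, by showing that it expresses the equality of two quadratic forms in the two blocks of an eigenvector. Under the same bound on the parameter, this equality also gives their explicit disk by one chain of inequalities, with a radius that is never larger than theirs and remains finite for singular $T\neq0$.

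\medskip
\noindent{\bf AMS subject classifications}: 65F08, 65F10, 15A18.

\medskip
\noindent{\bf Keywords}: complex symmetric systems, block triangular preconditioner, eigenvalue bounds, quadratic forms.

\section{Introduction}\label{Sec1}

Let $W,T\in\mathbb{R}^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semidefinite, and consider the linear system
\begin{equation}\label{complex}
(W+iT)(x+iy)=p+iq,\qquad x,y,p,q\in\mathbb{R}^n.
\end{equation}
Structural dynamics and damped Helmholtz equations are typical sources of such systems.

Several preconditioners for \eqref{complex} come from splitting iterations. Up to scalar factors, the Hermitian and skew-Hermitian splitting method of Bai, Golub and Ng \cite{HSS} gives $(\alpha I+W)(\alpha I+iT)$, where $\alpha>0$ is a parameter. Its modification by Bai, Benzi and Chen \cite{MHSS} gives $(\alpha I+W)(\alpha I+T)$. Other methods work with the real form
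\begin{equation}\label{real}
\A\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix},
\qquad
\A=\begin{bmatrix}W&-T\\T&W\end{bmatrix}.
\end{equation}
The generalized successive overrelaxation method of Salkuyeh, Hezari and Edalatpour \cite{GSOR} leads to a block triangular preconditioner for \eqref{real} with diagonal blocks $W$ and lower block $\alpha T$. Salkuyeh and Salimi Siahkalaei \cite{BLT} took $\alpha I$ as the lower block, which gives the BLT preconditioner
\begin{equation}\label{prec}
\G=\begin{bmatrix}W&0\\ \alpha I&W\end{bmatrix},\qquad \alpha>0.
\end{equation}

Their analysis attaches to each eigenpair $(\lambda,u)$ of $\G^{-1}\A$, with $u=(x;y)\in\mathbb{C}^{2n}$ and $y\ne0$, the nonnegative numbers
\begin{equation}\label{abc}
a=\frac{y^*Ty}{y^*y},\qquad
b=\frac{y^*TW^{-2}Ty}{y^*y},\qquad
c=\frac{y^*TW^{-1}TW^{-1}Ty}{y^*y}.
\end{equation}
Their main result \cite[Theorem 1]{BLT} assumes that
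\begin{equation}\label{hyp}
0<\alpha\le\frac{2}{b}\left(\sqrt{a(a+c)}-a\right)
\end{equation}
for every eigenpair with $b\ne0$. It concludes that each eigenvalue lies in the corresponding disk with center $1$ and radius $\sqrt{(c-\alpha b)/a}$. The eigenvalue $1$, for which this radius is undefined, is counted as enclosed because it is the center.

Let $\nu_1,\nu_n$ be the smallest and largest eigenvalues of $W$, and let $\mu_1,\mu_n$ be those of $T$. Under the same assumption and for $T\neq0$, they deduce the explicit bound \cite[Theorem 2]{BLT}
\begin{equation}\label{old}
|\lambda-1|^2\le\frac{\mu_n^3\nu_n^2-\alpha\mu_1^2\nu_1^2}{\nu_1^2\nu_n^2\mu_1},
\end{equation}
which is informative only if $\mu_1>0$.

The proof in \cite{BLT} is the only earlier one known to us. Two lemmas there treat the degenerate eigenvectors, eliminate $x$ and solve a quadratic equation for $\lambda$. The moduli of the roots are then computed for each sign of the discriminant, and a second quadratic equation is solved for $\alpha$. The bound \eqref{old} needs further separate estimates of $a$, $b$ and $c$.

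In this paper we keep the block $x$. The formula for the radius then becomes the identity $y^*Ty=x^*(T-\alpha I)x$, which can be checked without solving any equation, and both theorems follow from it.

Testing the block equations with the blocks of an eigenvector and taking imaginary parts is a standard device for saddle point matrices, and we claim no credit for it. See Benzi and Simoncini \cite{BS}, Bergamaschi, Ferronato and Mart\'inez \cite{BFM}, and Greif, Liesen and Ramme \cite[proof of Theorem 2.4]{GLR}. In that setting, disks centered at $1$ for the nonreal eigenvalues under block triangular preconditioning were given by Simoncini \cite{Sim}. Our proofs use no result from these papers or from \cite{BLT}.

Section \ref{Sec2} contains the proofs. Section \ref{Sec3} gives two examples on the sharpness of the bounds, and Section \ref{Sec4} concludes.

\section{The block lower triangular preconditioner}\label{Sec2}

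We begin with the main theorem of \cite{BLT}. Condition \eqref{hyp} is needed only for the eigenpair at hand, and only when its eigenvalue is real.

\begin{thm}\label{Thm1}
Let $W\in\mathbb{R}^{n\times n}$ be symmetric positive definite, let $T\in\mathbb{R}^{n\times n}$ be symmetric positive semidefinite, and let $\alpha>0$. Let $(\lambda,u)$, $u=(x;y)$, be an eigenpair of $\G^{-1}\A$ with $\lambda\ne1$. Then $Ty\ne0$, so that $a,b>0$. If $\lambda$ is nonreal, or if \eqref{hyp} holds for this eigenpair, then
\begin{equation}\label{main}
y^*Ty=x^*(T-\alpha I)x
\qquad\text{and}\qquad
|\lambda-1|^2=\frac{c-\alpha b}{a}.
\end{equation}
\end{thm}

\begin{proof}
Put $s=\lambda-1\ne0$. The block rows of $(\A-\G)u=s\,\G u$ are
\begin{equation}\label{rows}
-Ty=sWx,\qquad (T-\alpha I)x=s(\alpha x+Wy).
\end{equation}
If $Ty=0$, the first row gives $x=0$ and the second then gives $y=0$. Hence $Ty\ne0$. Scale $u$ so that $y^*y=1$, and let $d=x^*(T-\alpha I)x\in\mathbb{R}$. Since $W^{-1}Ty=-sx$, the definitions \eqref{abc} give
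\[
b=|s|^2x^*x,\qquad c-\alpha b=|s|^2d.
\]
Thus both equalities in \eqref{main} say that $a=d$.

Multiply the second row by $\bar s x^*$. As $\bar s x^*W=-y^*T$, we get
\begin{equation}\label{key}
sa+\bar s d=\alpha b.
\end{equation}
The imaginary part of \eqref{key} is $(a-d)\operatorname{Im}s=0$, so $a=d$ if $s$ is nonreal. If $s$ is real, then $s(a+d)=\alpha b$, and hence
\begin{equation}\label{square}
s^2(a-d)^2=\alpha^2b^2-4a(c-\alpha b)=(\alpha b+2a)^2-4a(a+c).
\end{equation}
This is nonpositive by \eqref{hyp}, so again $a=d$.
\end{proof}

Every eigenpair with $\lambda\neq1$ has $b\neq0$, so the assumption of \cite[Theorem 1]{BLT} supplies \eqref{hyp} for it. That theorem is therefore proved in full. The first equality in \eqref{main} now gives the explicit disk.

\begin{thm}\label{Thm2}
Let $W$, $T$ and $\alpha$ be as in Theorem \ref{Thm1}, with $T\ne0$. Every nonreal eigenvalue of $\G^{-1}\A$ satisfies
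\begin{equation}\label{new}
|\lambda-1|^2\le\frac{\mu_n(\mu_n-\alpha)}{\nu_1^2}.
\end{equation}
If \eqref{hyp} holds for every eigenpair with $b\neq0$, then all eigenvalues satisfy \eqref{new}. When $\mu_1>0$, the bound \eqref{new} implies \eqref{old}.
\end{thm}

\begin{proof}
Let $\lambda\ne1$ be nonreal or have an eigenvector satisfying \eqref{hyp}. By \eqref{rows}, \eqref{main} and the semidefiniteness of $\mu_nT-T^2$,
\[
\nu_1^2|s|^2x^*x\le\|Ty\|_2^2\le\mu_n\,y^*Ty
=\mu_n\,x^*(T-\alpha I)x\le\mu_n(\mu_n-\alpha)\,x^*x .
\]
Here $x\ne0$ because $Ty\ne0$, and \eqref{new} follows.

To include $\lambda=1$ in the second assertion, we only need the right-hand side of \eqref{new} to be nonnegative. This follows from what was just proved, provided that some eigenvalue differs from $1$. One does, since
\begin{equation}\label{matrix}
\G^{-1}\A-I=\begin{bmatrix}0&-W^{-1}T\\ W^{-1}(T-\alpha I)&\alpha W^{-2}T\end{bmatrix}
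\end{equation}
has trace $\alpha\operatorname{tr}(W^{-1}TW^{-1})>0$.

Finally, for $\mu_1>0$, a termwise comparison gives
\[
\frac{\mu_n^2}{\nu_1^2}-\frac{\alpha\mu_n}{\nu_1^2}
\le\frac{\mu_n^3}{\mu_1\nu_1^2}-\frac{\alpha\mu_1}{\nu_n^2},
\]
and these are the right-hand sides of \eqref{new} and \eqref{old}.
\end{proof}

\begin{remark}\label{Rem1}
Multiplying \eqref{key} by $s$ recovers the quadratic equation for $\lambda$ in \cite[Eq.~(12)]{BLT}, and the second equality in \eqref{main} is obtained from its roots in \cite[Eq.~(14)]{BLT}. The quantity \eqref{square} is the discriminant of that equation, and \eqref{hyp} says exactly that it is nonpositive. The saving comes from using the linear form \eqref{key}. For nonreal $\lambda$ the discriminant plays no role, and for real $\lambda$ it is a square whose vanishing is the desired conclusion.
\end{remark}

\begin{remark}\label{Rem2}
If $\mu_1>0$, condition \eqref{hyp} can be ensured without knowing the eigenvectors. For $\alpha>0$ and $b\neq0$ it is equivalent to $\alpha^2b/a+4\alpha\le4c/b$. The quotient $c/b$ is the Rayleigh quotient of $T$ at $W^{-1}Ty$, so $c/b\ge\mu_1$. Also $\nu_1^2\|W^{-1}Ty\|_2^2\le\mu_ny^*Ty$, so $b/a\le\mu_n/\nu_1^2$. It therefore suffices that $\mu_n\alpha^2/\nu_1^2+4\alpha\le4\mu_1$, that is,
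\begin{equation}\label{range}
0<\alpha\le\frac{2\mu_1\nu_1}{\nu_1+\sqrt{\nu_1^2+\mu_1\mu_n}}.
\end{equation}
This interval contains the one in \cite[Remark 1]{BLT}, whose right endpoint is
\[
\left(\frac{\nu_1}{\nu_n}\right)^2\left(\frac{\mu_1}{\mu_n}\right)^3
\frac{2\mu_1\nu_1}{\nu_1+\sqrt{\nu_1^2+\mu_n^2}}.
\]
\end{remark}

\section{Examples}\label{Sec3}

The following examples are computed exactly and are not needed for the proofs. Experiments with the BLT preconditioner and restarted GMRES are reported in \cite{BLT}.

\begin{example}\label{Ex1}
Let $T=\mu I$ with $\mu>0$, as in the Helmholtz problem of \cite[Example 4]{BLT}, and let $\alpha$ satisfy \eqref{range}. Choose $e\neq0$ with $We=\nu_1e$. The span of $(e;0)$ and $(0;e)$ is invariant under \eqref{matrix}, which acts on it as
\[
\begin{bmatrix}0&-\mu/\nu_1\\ (\mu-\alpha)/\nu_1&\alpha\mu/\nu_1^2\end{bmatrix}.
\]
The two eigenvalues of this matrix have product $\mu(\mu-\alpha)/\nu_1^2$. By Theorem \ref{Thm2}, the squared modulus of each is at most this number, so both attain it. Hence the radius in \eqref{new} cannot be reduced for these problems.
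\end{example}

\begin{example}\label{Ex2}
Let $n=2$, $W=I$ and $T=\operatorname{diag}(0,1)$, so that \eqref{old} gives no information. By \eqref{matrix}, the numbers $s=\lambda-1$ are the roots of
\[
s^2(s^2-\alpha s+1-\alpha)=0.
\]
Every eigenpair with $\lambda\ne1$ has $a=b=c=1$, so \eqref{hyp} reads $0<\alpha\le2(\sqrt2-1)=0.828\ldots$. For $\alpha=1/2$ the eigenvalues other than $1$ are $(5\pm i\sqrt7)/4$, and they give equality in \eqref{new}. For $\alpha=5/6=0.833\ldots$ there is an eigenvalue $\lambda=3/2$, with $|\lambda-1|^2=1/4$. However, $(c-\alpha b)/a$ and the right-hand side of \eqref{new} both equal $1/6$. Thus, for real eigenvalues, condition \eqref{hyp} cannot be dropped from either theorem.
\end{example}

\section{Conclusion}\label{Sec4}

We have reduced the eigenvalue enclosure of Salkuyeh and Salimi Siahkalaei to the identity $y^*Ty=x^*(T-\alpha I)x$ for eigenvectors with $\lambda\neq1$, and have proved this identity from one inner product. Their condition on $\alpha$ enters once, to handle real eigenvalues. Under that condition and for $T\ne0$, the identity places the whole spectrum in the disk with center $1$ and radius $\sqrt{\mu_n(\mu_n-\alpha)}/\nu_1$. This disk is contained in theirs and does not require $T$ to be nonsingular.

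\end{document}
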